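# A Short, Self-Contained Convergence Proof for the Symmetric Tensor Power Method on Convex Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kofidis and Regalia stated that the symmetric tensor power method converges whenever the even-order form defined by the tensor is convex or concave. Their argument controls the cost values. Later proofs that control the iterates import the Łojasiewicz gradient inequality, and use the center-stable manifold theorem to exclude saddle points. We give a short proof that imports neither. Under the original hypotheses, the iterates converge to a stationary point from every start at which the method is defined. From almost every start, the limit satisfies the second-order necessary condition for a local extremum. The main step is a half-page proof of the gradient inequality for polynomials, using only the Puiseux expansion of matrix eigenvalues. An example shows that the limit can fail to be a true local extremum for an open set of starts, so the original statement does need a saddle-point exception.

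## 1. Introduction

The best rank-1 approximation of a symmetric tensor and the blind recovery of a source from its higher-order statistics both lead to the extremization of a homogeneous polynomial over the unit sphere. The symmetric Tensor Power Method (TPM) attacks this problem by repeatedly replacing the current vector with the normalized gradient. The main convergence result of Kofidis and Regalia [8, Theorem 6] says that, for a convex (concave) form of even order, the method converges to a local maximum (minimum). An exception for starts that lead to saddle points is spelled out in [8, Theorem 5] and carried over to the symmetric method in [8, Section 5].

The proof in [8] shows that the cost is monotone and bounded. It does not show that the vectors converge, nor does it determine the nature of their limit. For a shifted version of the method, Kolda and Mayo [9] proved convergence of the vectors when there are finitely many stationary points. Kileel and Pereira [7, §4.2] removed that restriction by means of the Łojasiewicz gradient inequality [12], as Uschmajew [14] had done for the nonsymmetric method. For the tensors arising in their algorithm, they also obtained a second-order condition at the limit from almost every start, by the center-stable manifold theorem [7, Theorem 4.1]. This is the closest earlier work.

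The difficulty in those proofs lies in the imported theorems. In particular, the gradient inequality is usually derived from the theory of semialgebraic or subanalytic sets [2, 15], or from resolution of singularities [4]. Our simplification is to remove this machinery. One penalized minimization and one matrix eigenvalue problem give the gradient inequality, and one matrix identity takes the place of invariant manifolds. Apart from calculus, linear algebra and basic properties of null sets, we quote only the classical expansion of eigenvalues in fractional powers of a parameter.

Several ingredients are borrowed:

- The ascent inequality is that of [8], made quantitative. The summation in Lemma 2 is Łojasiewicz's argument in the discrete form of [1].
- Adding high even powers to a polynomial, so that its critical points become matrix eigenvalues, is taken from Hanzon and Jibetean [5], who build on the Stetter–Möller method.
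- Auxiliary algebraic curves of critical points appear in work on effective Łojasiewicz inequalities [3, 10]. Differentiating along a Puiseux arc is a customary step in proofs by curve selection [15].
- Expanding cones are classical in dynamics, and the countable covering of saddle points follows [11, 13].

What we have not found elsewhere is the proof of Lemma 1 through the penalty function (5).

Section 2 collects definitions and two facts. Section 3 proves the gradient inequality and deduces a convergence criterion. Section 4 proves the main theorem, shows that its exception is needed, and treats the nonsymmetric method. Section 5 notes the consequence for blind deconvolution, and Section 6 concludes.

**Notation.** Tensors are real, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm. Subscripts on vectors denote coordinates, while $s(k)$ is the $k$th term of a sequence. The gradient and Hessian of $f$ are $\nabla f$ and $\nabla^2 f$. We write $A\succeq B$ when $A-B$ is positive semidefinite. A *null* set is one of Lebesgue measure zero, or of surface measure zero on the sphere.

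## 2. Forms and Puiseux Series: Definitions and Properties

A nonzero symmetric $M\times\cdots\times M$ tensor $\mathcal T$ of even order $n\ge2$ defines a nonzero form and its normalized version,

$$f(s)=\sum_{i_1,\dots,i_n}\mathcal T_{i_1,\dots,i_n}s_{i_1}\cdots s_{i_n},\qquad J(s)=\frac{f(s)}{\|s\|^n}.$$

Homogeneity gives Euler's identities

$$\langle s,\nabla f(s)\rangle=nf(s),\qquad \nabla^2f(s)\,s=(n-1)\nabla f(s).\tag{1}$$

**Definition 1 (Stationary points).** A unit vector $s$ is *stationary* if $\nabla J(s)=0$, that is, if $\nabla f(s)=nf(s)s$. It satisfies the *second-order condition* for a maximum if, in addition,

$$\langle v,\nabla^2f(s)v\rangle\le nf(s)\|v\|^2\quad\text{for all }v\perp s.\tag{2}$$

When $J$ is being maximized, we call any stationary point other than a local maximum a *saddle point*. For minimization, these definitions are applied to $-f$.

The left side of (2) minus the right side is the second derivative of $J$ at $s$ along $v$. Hence (2) is necessary for a local maximum, and it is sufficient when strict for all $v\neq0$. It is condition (49) of [8], which is used there as the criterion for a local maximum.

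**Fact 1 (Zeros of a convex form).** *If $f$ is convex, then $f\ge0$, and $f(s)=0$ if and only if $\nabla f(s)=0$. Moreover, $\langle\nabla f(x),z\rangle=0$ for every $x$ and every zero $z$ of $f$.*

*Proof:* Since $f$ is even, $f(s)=\frac12(f(s)+f(-s))\ge f(0)=0$. A zero of $f$ is therefore a minimizer and has zero gradient. The converse follows from (1). Finally, $0=f(tz)\ge f(x)+\langle\nabla f(x),tz-x\rangle$ for all real $t$, so the coefficient of $t$ vanishes. ∎

**Definition 2 (Puiseux series).** A *Puiseux series* is a series $\sum_{l\ge l_0}c_l\,t^{l/\nu}$, with complex coefficients and integers $l_0$ and $\nu\ge1$, that converges for all small $t>0$.

These series form a ring and may be differentiated termwise. A nonzero one is asymptotic to its lowest-order term as $t\downarrow0$.

**Fact 2 (Expansion of eigenvalues).** *Let $B(t)$ be a square matrix whose entries are polynomials in $1/t$. There are finitely many Puiseux series such that, for all small $t>0$, every eigenvalue of $B(t)$ is the value at $t$ of one of them.*

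This is the Newton–Puiseux theorem for the characteristic polynomial. See [6, Chapter II, §§1.1–1.2], applied to the polynomial matrix $t^lB(t)$ with $l$ large.

## 3. The Gradient Inequality: A Matrix Eigenvalue Problem

We first show that a polynomial cannot have too small a gradient at points where its value is small and positive. The idea is to replace hypothetical counterexamples by minimizers of a penalty function. These minimizers automatically lie on finitely many arcs.

**Lemma 1 (Łojasiewicz inequality for polynomials).** *Let $p$ be a real polynomial on $\mathbb R^N$ and let $K\subset\mathbb R^N$ be bounded. There are $\theta\in(0,1)$ and $\delta>0$ such that*

$$\|\nabla p(x)\|\ge p(x)^\theta\quad\text{whenever }x\in K\text{ and }0<p(x)<\delta.\tag{3}$$

*Proof:* Otherwise there are points $y(j)\in K$, $j\ge2$, whose values $t_j=p(y(j))$ satisfy

$$0<t_j<1/j,\qquad\|\nabla p(y(j))\|<t_j^{\,1-1/j}.\tag{4}$$

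Fix an even integer $m>2\deg p$ and put

$$F_t(x)=\sum_{i=1}^Nx_i^m+\left\|\frac{\nabla p(x)}{t}\right\|^2+\left(\frac{p(x)-t}{t^2}\right)^2.\tag{5}$$

This tends to infinity with $\|x\|$, so $F_{t_j}$ has a global minimizer $x(j)\in\mathbb R^N$. By (4), for some constant $C\ge1$,

$$F_{t_j}(x(j))\le F_{t_j}(y(j))\le C\,t_j^{-2/j}.\tag{6}$$

The equation $\partial_iF_t(x)=0$ expresses $x_i^{m-1}$ as a polynomial in $x$ of total degree less than $m-1$, with coefficients polynomial in $1/t$. Substituting these expressions lowers total degree. Repeated substitution therefore reduces any monomial to a combination of the monomials whose exponents are all at most $m-2$.

Collect the latter monomials in a vector $w(x)$, which is nonzero because one of its entries is $1$. Reducing the entries of $x_iw(x)$ gives matrices $B_i(t)$, polynomial in $1/t$ and independent of $x$, such that

$$B_i(t)\,w(x)=x_i\,w(x)\qquad\text{whenever }\nabla F_t(x)=0.$$

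Thus $x_i(j)$ is an eigenvalue of $B_i(t_j)$. By Fact 2 and the pigeonhole principle, there is one vector $\gamma(t)$ of Puiseux series with $x(j)=\gamma(t_j)$ for infinitely many $j$.

For these $j$, (6) bounds each of the Puiseux series

$$\gamma_i(t),\qquad\frac{\partial_ip(\gamma(t))}{t},\qquad\frac{p(\gamma(t))-t}{t^2}$$

in absolute value by $Ct_j^{-2/j}$ at $t=t_j$. Since $t_j\to0$ and $2/j\to0$, none of them contains a negative power of $t$. As $t\downarrow0$, it follows in turn that $t\gamma_i'(t)\to0$, that $\partial_ip(\gamma(t))/t$ stays bounded, and that $\frac{d}{dt}p(\gamma(t))\to1$. But the chain rule gives

$$\frac{d}{dt}p(\gamma(t))=\sum_{i=1}^N\frac{\partial_ip(\gamma(t))}{t}\cdot t\gamma_i'(t)\longrightarrow0,$$

a contradiction. ∎

**Lemma 2 (Finite length).** *Let $p$ be a real polynomial and $x(k)$ a bounded sequence in $\mathbb R^N$. Write $e_k=p(x(k))$ and $d_k=\|x(k+1)-x(k)\|$. Suppose that $e_k\to0$ and that, for constants $c,C>0$ and all $k$,*

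$$e_k-e_{k+1}\ge c\,d_k^2,\qquad\|\nabla p(x(k))\|\le C(d_k+e_k).\tag{7}$$

*Then $\sum_kd_k<\infty$, and $x(k)$ converges to a zero of $\nabla p$.*

*Proof:* The $e_k$ are nonincreasing, hence nonnegative. If one of them vanishes, the sequence $x(k)$ is constant from then on. Otherwise Lemma 1 gives $e_k^\theta\le C(d_k+e_k)$ for large $k$. As $\theta<1$, we eventually have $e_k^\theta\le2Cd_k$, and so

$$\frac{c}{2C}\,d_k\le\frac{c\,d_k^2}{e_k^\theta}\le\frac{e_k-e_{k+1}}{e_k^\theta}\le\int_{e_{k+1}}^{e_k}t^{-\theta}\,dt.$$

These integrals have a finite sum. In either case $x(k)$ converges, and (7) shows that $\nabla p$ vanishes at the limit. ∎

## 4. The Tensor Power Method

### 4.1. Symmetric TPM

The iteration is Algorithm 3 of [8], written in terms of the gradient.

> **Algorithm 1: Symmetric Tensor Power Method**
>
> *Initialization:* a unit vector $s(0)$.
>
> *Iteration:* for $k=0,1,\dots$, set $\;s(k+1)=\varepsilon\,\nabla f(s(k))\,/\,\|\nabla f(s(k))\|$.

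For convex or concave $f$, Fact 1 shows that the first step is defined exactly when $f(s(0))\ne0$. This excludes only a null set.

**Theorem 1 (Convergence of symmetric TPM).** *Let $\mathcal T\neq0$ be symmetric of even order $n$, let $f$ be convex (concave), and let $\varepsilon=1$ ($\varepsilon=-1$).*

1. *For every unit $s(0)$ with $f(s(0))\ne0$, all iterates are defined, $\varepsilon f(s(k))$ is nondecreasing, and $s(k)$ converges to a stationary point, with $\sum_k\|s(k+1)-s(k)\|<\infty$. Thus the method converges to a local maximum (minimum) of $J$ unless its start leads to a saddle point.*
2. *For almost every unit $s(0)$, the limit satisfies the second-order condition for a maximum (minimum).*

Replacing $\mathcal T$ by $-\mathcal T$ turns the concave case into the convex one, so we take $f$ convex and $\varepsilon=1$.

*Proof of part 1:* Write $\lambda_k=f(s(k))$, $\sigma_k=\|\nabla f(s(k))\|/n$ and $d_k=\|s(k+1)-s(k)\|$. If $\lambda_k>0$, the next iterate is defined and $\nabla f(s(k))=n\sigma_ks(k+1)$. By (1),

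$$\lambda_k=\sigma_k\langle s(k),s(k+1)\rangle=\sigma_k\left(1-\tfrac12d_k^2\right).$$

Convexity now gives

$$\lambda_{k+1}-\lambda_k\ge\langle\nabla f(s(k)),s(k+1)-s(k)\rangle=n(\sigma_k-\lambda_k)=\tfrac n2\sigma_kd_k^2.\tag{8}$$

Hence $\lambda_k\le\sigma_k\le\lambda_{k+1}$. Since $\lambda_0>0$, all iterates are defined, and the bounded sequence $\lambda_k$ increases to a limit $\lambda$.

Take $p(x)=\lambda\|x\|^n-f(x)$, which is a polynomial because $n$ is even. Then $e_k=p(s(k))=\lambda-\lambda_k\to0$, and (8) gives the first inequality of (7) with $c=n\lambda_0/2$. The second follows from

$$\tfrac1n\|\nabla p(s(k))\|=\|\lambda s(k)-\sigma_ks(k+1)\|\le\lambda d_k+(\lambda-\sigma_k)\le\lambda d_k+e_k.$$

By Lemma 2, $\sum_kd_k<\infty$, and the limit $s$ satisfies $\nabla f(s)=n\lambda s=nf(s)s$. ∎

*Proof of part 2:* Call a stationary point *unstable* if it violates (2). Let $E$ be the cone of those $x\neq0$ for which the iteration started at $x/\|x\|$ converges to an unstable point. It suffices to show that $E$ is null in $\mathbb R^M$.

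*Reduction.* Let $Z$ be the span of the zeros of $f$, and let $V=Z^\perp$. By Fact 1, $f(x)$ depends only on the projection of $x$ onto $V$. So the iterates after the start lie in $V$ and depend only on that projection, and (2) need only be tested for $v\in V$. By Fubini's theorem we may replace $\mathbb R^M$ by $V$. We therefore assume that $f>0$ away from the origin. Put $G=\nabla f$ and $\Phi=G/\|G\|$, so that $\Phi$ is smooth away from the origin.

*Preimages of null sets under $G$ are null.* Let $\mu>0$ be the minimum of $f$ on the unit sphere, attained at $z$. The nonnegative function $f(x)-\mu\|x\|^n$ vanishes at $z$, so $\nabla^2f(z)\succeq n\mu I$. Hence $\det\nabla^2f$ is a nonzero polynomial, and its zero set is null. The complement of that set is covered by countably many open sets on which $G$ is a diffeomorphism, which proves the claim.

*The orbits trapped near an unstable point form a null set.* At an unstable point $s$, the Jacobian of $\Phi$ is

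$$A=\frac{(I-ss^T)\nabla^2f(s)}{nf(s)}.$$

This matrix is symmetric, because $s$ is an eigenvector of $\nabla^2f(s)$ by (1). As (2) fails, $A$ has an eigenvector $u$ with eigenvalue $a>1$. Choose $\rho\in(1,a^2)$ that is not an eigenvalue of $A^2$, and put $Q=A^2-\rho I$ and $q(v)=\langle v,Qv\rangle$. Then $q(u)>0$, and

$$AQA-\rho Q=Q^2$$

is positive definite. So $L^TQL\succeq\rho Q$ for every matrix $L$ near $A$.

Let $U$ be a sufficiently small open ball around $s$. For $x,y\in U$ we have $\Phi(x)-\Phi(y)=L(x-y)$, where $L$ is the average of the Jacobian along the segment and is near $A$. Therefore

$$q(\Phi(x)-\Phi(y))\ge\rho\,q(x-y).\tag{9}$$

Let $W$ be the Borel set of points whose entire forward orbit under $\Phi$ lies in $U$. For $x,y\in W$, iterating (9) bounds $\rho^kq(x-y)$ from above, so $q(x-y)\le0$. Each line parallel to $u$ thus meets $W$ at most once, and $W$ is null by Fubini's theorem.

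*Conclusion.* Countably many of these balls, $U_1,U_2,\dots$, cover all unstable points. Let $W_1,W_2,\dots$ be the corresponding null sets. If $x\in E$, its iterates stay in some $U_l$ from some index $k$ on. The $k$-fold composition $G^k(x)$ is a positive multiple of $s(k)$, and $\Phi$ is invariant under positive scaling. Hence $rG^k(x)\in W_l$ for some rational $r>0$. So $E$ lies in the countable union of the null sets $(G^k)^{-1}(r^{-1}W_l)$. ∎

### 4.2. The Saddle-Point Exception

Suppose that, at every stationary point $s$, the second derivative of $J$ is nondegenerate on $s^\perp$. Then (2) is strict whenever it holds, and Theorem 1 gives a strict local maximum on the sphere from almost every start. Without some such assumption the conclusion fails. In particular, [8, Theorem 6] is false if it is read as promising a true local maximum from every start, or even from almost every start.

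**Example 1 (A saddle point that attracts an open arc).** Let

$$f(x,y)=2(x^2+y^2)^2+xy^3.$$

The Hessian of the first term is at least $8(x^2+y^2)I$. That of the second has norm at most $3y^2+6|xy|\le6(x^2+y^2)$. Hence $f$ is convex. For $x>0$ and slope $r=y/x\in(-1,0)$, one iteration keeps $x$ positive and replaces $r$ by

$$r\cdot\frac{8(1+r^2)+3r}{8(1+r^2)+r^3}.$$

The fraction lies strictly between $0$ and $1$. The slopes therefore increase to a fixed point in $(-1,0]$, which must be $0$. So an open arc of starts converges to $(1,0)$. This point is not a local maximum, because $J(\cos\varphi,\sin\varphi)=2+\cos\varphi\sin^3\varphi$.

### 4.3. Nonsymmetric Case

Lemma 2 also gives the companion result [8, Theorem 5], for which convergence of the iterates was proved in [14]. In this subsection $f(s^{(1)},\dots,s^{(n)})$ is the multilinear form of an arbitrary real tensor of order $n\ge2$, and $\nabla_if$ is its gradient in the $i$th argument. One sweep of the TPM replaces $s^{(i)}$ by $\varepsilon\nabla_if/\|\nabla_if\|$ for $i=1,\dots,n$ in turn, always using the latest vectors. The sign $\varepsilon=\pm1$ is fixed.

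**Theorem 2 (Convergence of TPM).** *Start from unit vectors for which the first update is defined. Then all updates are defined, $\varepsilon f$ is nondecreasing, and the vectors converge to a stationary point of $f$ on the product of the unit spheres.*

*Proof:* Again we may take $\varepsilon=1$. An update with $\|\nabla_if\|=\sigma$ raises $f$ to the value $\sigma$, by the amount $\frac\sigma2\|s^{(i)}_{\rm new}-s^{(i)}_{\rm old}\|^2$. Thus $f$ is positive from the first update on, and $\langle\nabla_if,s^{(i)}\rangle=f$ shows that all updates are defined.

For $k\ge1$, let $x(k)$ stack the vectors $s^{(i)}(k)$ obtained after $k$ sweeps, and let $\lambda$ be the limit of $\lambda_k=f(x(k))$. We apply Lemma 2 to

$$p(x)=\lambda+\frac\lambda2\sum_{i=1}^n\left(\|x^{(i)}\|^2-1\right)-f(x),$$

for which $e_k=\lambda-\lambda_k$. The norms $\sigma_{k,i}$ used in the next sweep lie in $[\lambda_k,\lambda]$, so $e_k-e_{k+1}\ge\lambda_1d_k^2/2$. Each gradient in that sweep is evaluated within distance $d_k$ of $x(k)$, and $\nabla f$ is Lipschitz on bounded sets. Hence

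$$\nabla_ip(x(k))=\lambda s^{(i)}(k)-\sigma_{k,i}s^{(i)}(k+1)+O(d_k)=O(d_k+e_k).$$

So (7) holds, and $x(k)$ converges to a point where $\nabla_if=\lambda s^{(i)}$ for all $i$. ∎

We make no almost-everywhere claim for the nonsymmetric method.

## 5. The Super-Exponential Algorithm

Kofidis and Regalia [8, Section 5] identify the super-exponential algorithm with the symmetric TPM for $f(s)=\sum_jc_j(P_As)_j^{\,n}$. Here the $c_j$ are the source cumulants of even order $n$, and $P_A$ projects onto the attainable combined responses.

Suppose that the responses have a fixed finite length and that the nonzero $c_j$ share one sign. Then $f$ is convex or concave. By Theorem 1, the combined response itself converges from every start with nonzero cost. This includes the undermodeled case $P_A\ne I$ and does not require isolated stationary points.

## 6. Concluding Remarks

For convex or concave forms of even order, convergence of the symmetric TPM follows from the ascent inequality (8), the penalty function (5), and a telescoping integral. The second-order condition at the limit follows, for almost every start, from the identity $AQA-\rho Q=Q^2$.

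Our proof of Lemma 1 relies on $p$ being a polynomial and does not cover general analytic functions. It gives no explicit exponent $\theta$, and hence no explicit rate of convergence. Whether a particular initialization reaches the global extremum is a separate question that these results do not address.
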